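\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm d}

\title{The optimal time of weak observability for generic waves observed at one point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how long one scalar sensor must record a wave in order to observe every state of mean frequency at most $\lambda$. We assume a Weyl law of order $d\ge2$ with remainder $O(\lambda^{d-1})$, and quantitative lower bounds on the spectral gaps and on the outputs of the eigenvectors. The optimal time is then asymptotic to an explicit fraction $\theta_d<1$ of the Heisenberg time. For smaller fractions, some smooth state has an identically zero output. For larger fractions, we compute the exact exponential rate of the observability constant. As an application, we treat a point sensor in dimensions two and three in two settings: boxes with Diophantine sides and sensor position, and arbitrary smooth bounded domains with almost every small random potential and almost every sensor position. In both settings the optimal time is asymptotic to $\frac2\pi|\Omega|\lambda$ in dimension two and to $\frac1{2\pi}|\Omega|\lambda^2$ in dimension three.
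\end{abstract}

\maketitle

\section{Introduction}

Let $A_0$ be a positive self-adjoint operator with compact resolvent on a complex Hilbert space $H$. We write its eigenvalues as $\lambda_k^2$, where $0<\lambda_1\le\lambda_2\le\cdots$ are the eigenfrequencies, and we fix an orthonormal basis $(\phi_k)$ of eigenvectors. Given $C_0\in\mathcal L(D(A_0),\mathbb C)$, we study the wave equation with scalar output
\begin{equation}\label{wave}
\ddot u(t)+A_0u(t)=0,\qquad y(t)=C_0u(t),\qquad (u(0),\dot u(0))=z.
\end{equation}
The model case is a membrane whose displacement is recorded at one point.

On the energy space $X=D(A_0^{1/2})\times H$, set
\[
A=-i\begin{pmatrix}0&I\\-A_0&0\end{pmatrix},\qquad C=\begin{pmatrix}C_0&0\end{pmatrix}.
\]
The eigenvalues of $A$ are $\mu_k=\operatorname{sign}(k)\lambda_{|k|}$, $k\in\mathbb Z^*$, with orthonormal eigenvectors $\psi_k=2^{-1/2}((i\mu_k)^{-1}\phi_{|k|},\phi_{|k|})$. Put $b_k=C_0\phi_k$ and $\gamma_k=C\psi_k=b_{|k|}/(i\sqrt2\mu_k)$. The boundedness of $C_0$ means that $\sum|\gamma_k/\mu_k|^2<\infty$. For $z=\sum z_k\psi_k\in D(A)\setminus\{0\}$, the output and the mean frequency are
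\begin{equation}\label{series}
y(t)=\sum_{k\in\mathbb Z^*}\gamma_kz_ke^{i\mu_kt},\qquad
\lambda_{|A|}(z)=\|z\|_X^{-2}\sum_{k\in\mathbb Z^*}|\mu_k||z_k|^2,
\end{equation}
and both series converge absolutely. The next notion is taken from Charaf and Triki \cite{CT}, who build on \cite{AT}.

\begin{definition}
The system \eqref{wave} is \emph{weakly observable} if there are positive continuous functions $\mathtt T$ and $\Psi$ on $\mathbb R_+$, respectively non-decreasing and non-increasing, such that
\begin{equation}\label{weak}
\Psi(\lambda_{|A|}(z))\|z\|_X^2\le\int_0^{\mathtt T(\lambda_{|A|}(z))}|y(t)|^2\dd t,\qquad\forall z\in D(A)\setminus\{0\}.
\end{equation}
\end{definition}

The pair $(\mathtt T,\Psi)$ is not unique, and we look for the best ones.

\begin{definition}
For $T>0$ and $\lambda\ge\lambda_1$, the \emph{optimal constant} and the \emph{optimal time} are
\begin{gather*}
\Psi_*(T,\lambda)=\inf\Big\{\int_0^T|y|^2\dd t:\ z\in D(A),\ \|z\|_X=1,\ \lambda_{|A|}(z)\le\lambda\Big\},\\
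\mathtt T_*(\lambda)=\inf\{T>0:\ \Psi_*(T,\lambda)>0\}.
\end{gather*}
\end{definition}

Thus \eqref{weak} holds exactly when $\Psi(\lambda)\le\Psi_*(\mathtt T(\lambda),\lambda)$ for all $\lambda\ge\lambda_1$. Since $e^{itA}$ preserves the norm and the mean frequency, $(0,T)$ may be replaced by any interval of length $T$. A bound on $\lambda_{|A|}(z)$ is not a spectral cut-off: a tail of small energy is allowed, and it may cancel the output of the other modes.

The distinctive feature of \eqref{weak} is that the time may grow with the frequency. For waves observed on an open set this freedom only improves the constant, since a fixed time already works with $\Psi(\lambda)=e^{-K\lambda}$ \cite{LL}. For a point sensor it is indispensable, because finitely many sensors cannot observe a membrane in finite time \cite{AI}. Positive results are known for moving sensors \cite{Kh}. Sharp times for a fixed sensor are known when the eigenfrequencies have finite density. Haraux and Jaffard \cite{HJ} found half the area for the spectral controllability of plates, and D\'ager and Zuazua \cite{DZ} found twice the total length for networks of strings. For waves in dimension $d\ge2$ the density is infinite. The resolvent method of \cite{AT,CT} still applies, but it gives a time of order at least $\lambda^{2d-2}$ (Remark \ref{compare}). To our knowledge, the growth of $\mathtt T_*$ has not been studied.

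Our aim is to find the asymptotics of $\mathtt T_*$ and of $\log\Psi_*$. Let $N(\lambda)=\#\{k\ge1:\lambda_k\le\lambda\}$ and $J_l=(l^2,(l+1)^2]$ for $l\in\mathbb N$. We work under the following assumptions.
\begin{itemize}
\item[(H1)] $N(\lambda)=\kappa\lambda^d+O(\lambda^{d-1})$ as $\lambda\to\infty$, for some $\kappa>0$ and $d\ge2$.
\item[(H2)] There is $K>0$ such that $\lambda_{k+1}-\lambda_k\ge\exp(-K\lambda_k^{1/4})$ for all $k$.
\item[(H3)] For each $\epsilon>0$ there is $K_\epsilon>0$ such that $|b_k|\ge\exp(-K_\epsilon\lambda_k^{1+\epsilon})$ for all $k$.
\item[(H4)] There are $\alpha,p>0$ such that, for all large $l$, the interval $J_l$ contains at least $l^{1+\alpha}$ eigenfrequencies $\lambda_k$ with $|b_k|\ge\lambda_k^{-p}$.
\end{itemize}
Some nondegeneracy is necessary, since a multiple eigenvalue or a vanishing $b_k$ destroys \eqref{weak}. Assumptions (H3) and (H4) allow most modes to be exponentially small at the sensor.

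The natural guess for $\mathtt T_*$ is the \emph{Heisenberg time}
\[
T_H(\lambda)=2\pi d\kappa\lambda^{d-1},
\]
which is $2\pi$ times the density of the eigenfrequencies near $\lambda$. This is the rule behind the results of \cite{HJ,DZ}. Here it gives the right order but the wrong constant. Under (H1)--(H4) we prove that
\begin{equation}\label{law}
\mathtt T_*(\lambda)\sim\theta_d\,T_H(\lambda),\qquad
\theta_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)},\qquad \theta_2=\frac2\pi,\quad\theta_3=\frac12.
\end{equation}
The Heisenberg time is a second threshold. For $\theta>\theta_d$ we compute the limit of $-\log\Psi_*(\theta T_H(\lambda),\lambda)/N(\lambda)$, and it vanishes exactly when $\theta\ge1$.

The proof uses the moment method \cite{AI}. A single entire function yields both the observability estimate and the states which show that it is sharp. Building such functions by discretizing a logarithmic potential is classical, see \cite{Ko} and, in control theory, \cite{Gl}. Our potential is modeled on the constrained equilibrium problems of Rakhmanov \cite{Ra}, which Kuijlaars \cite{Ku} used to decide which eigenvalues of a large matrix the Lanczos method detects. The constant $\theta_d$ arises in the same way as a Mhaskar--Rakhmanov--Saff number \cite{ST}.

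Section \ref{s2} presents the entire functions, whose properties are proved in the Appendix. Section \ref{s3} contains the main result, Theorem \ref{main}. In Section \ref{s4} we verify (H1)--(H4) for a point sensor in dimensions two and three, first in Diophantine boxes, then at almost every point of a smooth domain with a small random potential.

\section{Entire functions adapted to the spectrum}\label{s2}

For $0\le a<1$, $\varphi\in\mathbb R$ and $a<x<1$, let
\begin{gather*}
r_a(\varphi)=\Big(\cos^2\frac\varphi2+a^2\sin^2\frac\varphi2\Big)^{1/2},\qquad R_a(x)=\sqrt{(x^2-a^2)(1-x^2)},\\
\Phi_a(x)=d\,R_a(x)\int_0^\pi\frac{r_a(\varphi)^{d-1}-x^{d-1}}{r_a(\varphi)^2-x^2}\dd\varphi .
\end{gather*}
The time and the cost will be parametrized by
\begin{equation}\label{ThetaI}
\Theta(a)=\frac1\pi\int_0^\pi r_a(\varphi)^{d-1}\dd\varphi,\qquad \mathcal I(a)=2\int_a^1\Phi_a(x)\dd x.
\end{equation}
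The function $\Theta$ is an increasing homeomorphism from $[0,1)$ onto $[\theta_d,1)$. Since $R_a(x)\le x$, we have $0<\Phi_a\le\pi d(d-1)$. Hence $\mathcal I$ is positive and continuous on $[0,1)$, and $\mathcal I(a)\to0$ as $a\to1$.

We now fix $a\in[0,1)$ and put $M=\mathcal I(a)/2$.

\begin{lemma}\label{potential}
There is a continuous function $\nu:\mathbb R_+\to[da^{d-1},d]$, with $\nu(t)=d\,t^{d-1}$ on $[a,1]$, such that
\[
v(w)=M+\int_0^\infty\log\Big|1-\frac{w^2}{t^2}\Big|\,\nu(t)\dd t
\]
is Lipschitz on $\mathbb C$ and satisfies $v(w)=\pi d\,\Theta(a)|\Im w|+O(1)$. Moreover, $v=M$ on $[0,a]$, $v$ is strictly decreasing on $[a,1]$, and $v=0$ on $[1,\infty)$.
\end{lemma}

In the rest of this section we assume (H1)--(H4), and $\Lambda$ is a sufficiently large parameter. The constants $K,c>0$, and those implied by $O$ and $\lesssim$, are independent of $\Lambda$ and of the running variables. The symbol $o$ refers to $\Lambda\to\infty$, with the same uniformity. We set
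\begin{gather*}
n=\kappa\Lambda^d,\qquad \sigma=\tfrac12\Theta(a)T_H(\Lambda),\qquad U(w)=n\,v(w/\Lambda),\qquad F(t)=n\int_0^{t/\Lambda}\nu(x)\dd x,\\
\langle w\rangle=1+|w|/\Lambda,\qquad \mathcal E(w)=\Lambda^{d-1}(\Lambda+|w|)^{3/4}=\Lambda^{d-1/4}\langle w\rangle^{3/4}.
\end{gather*}
Then $U$ is even, its Lipschitz constant is $O(\Lambda^{d-1})$, and
\begin{equation}\label{U}
U(w)=\sigma|\Im w|+O(n)\ \text{ on }\mathbb C,\qquad 0\le U\le nM\ \text{ on }\mathbb R.
\end{equation}

\begin{lemma}\label{zeros}
There are $\beta\in(\frac34,1)$, independent of $\Lambda$, and a set $Z\subset[\min(1,\lambda_1),\infty)$ with the following properties.
\begin{itemize}
\item[(a)] $Z$ contains every $\lambda_k\le\Lambda$. The points of $Z$ which are not eigenfrequencies lie in $(0,a\Lambda]$.
\item[(b)] $|\#(Z\cap[0,t])-F(t)|\lesssim\Lambda^{d-1}(\Lambda+t)^{1/2}$ for all $t\ge0$.
\item[(c)] $|\zeta-\zeta'|\ge\exp(-K(\Lambda+\zeta)^{1/4})$ for distinct $\zeta,\zeta'\in Z$.
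\item[(d)] $|\gamma_{\pm k}|\ge\exp(-K\Lambda^{d-1/4}\langle\lambda_k\rangle^\beta)$ whenever $\lambda_k\in Z$.
\end{itemize}
\end{lemma}

We write $Z^\pm=Z\cup(-Z)$ and define
\[
G(w)=e^{nM}\prod_{\zeta\in Z}\Big(1-\frac{w^2}{\zeta^2}\Big).
\]

\begin{theorem}\label{G}
There are points $x_j\in[j,j+1]$, $j\ge1$, such that
\begin{align}
\big|\log|G(w)|-U(w)\big|&\lesssim\mathcal E(w)&&\text{if }|\Im w|\ge1\text{ or }\Re w=\pm x_j,\label{G1}\\
\big|\log|G'(\zeta)|-U(\zeta)\big|&\lesssim\mathcal E(\zeta)&&\text{for }\zeta\in Z^\pm,\label{G2}\\
\log|G(w)/(w-\zeta)|&\le U(w)+K\mathcal E(w)&&\text{for }\zeta\in Z^\pm,\ w\in\mathbb C.\label{G3}
\end{align}
\end{theorem}

The errors $\mathcal E$ will be absorbed by a multiplier of negligible type. Let $L=\lfloor\Lambda^{d-1/8}\rfloor$, so that $\Lambda^{d-1/4}=o(L)$ and $L/\Lambda=o(\sigma)$.

\begin{lemma}\label{mult}
For each $\xi\in[-\Lambda,\Lambda]$ there is an entire function $m_\xi$ with $m_\xi(\xi)=1$, $|m_\xi|\le1$ on $\mathbb R$, and
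\begin{equation}\label{m1}
\log|m_\xi(w)|\le L\Big(1+\frac{|\Im w|}\Lambda-c\Big|\frac{w-\xi}\Lambda\Big|^\beta\Big),\qquad w\in\mathbb C.
\end{equation}
Moreover, for fixed $K,\delta>0$ there is $c_\delta>0$ such that, for large $\Lambda$ and real $x$,
\begin{equation}\label{m2}
|m_\xi(x)|\exp\big(K\Lambda^{d-1/4}\langle x\rangle^\beta\big)\le
\begin{cases}\exp(-c_\delta L\langle x\rangle^\beta)&\text{if }|x-\xi|\ge\delta\Lambda,\\
\exp(o(n)-\langle x\rangle^\beta)&\text{for all }x.\end{cases}
\end{equation}
\end{lemma}

\section{Optimal time and cost for a scalar observation}\label{s3}

We can now state the main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)} and fix $\theta>0$.
\begin{itemize}
\item[(i)] If $\theta<\theta_d$, then for every large $\lambda$ there is a nonzero state $z\in\bigcap_jD(A^j)$, with $\lambda_{|A|}(z)\le\lambda$, whose output vanishes on $[0,\theta T_H(\lambda)]$.
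\item[(ii)] If $\theta_d<\theta<1$, and $a\in(0,1)$ is defined by $\Theta(a)=\theta$, then
\[
\lim_{\lambda\to\infty}\frac{-\log\Psi_*(\theta T_H(\lambda),\lambda)}{N(\lambda)}=\mathcal I(a)>0.
\]
\item[(iii)] If $\theta\ge1$, this limit is $0$.
\end{itemize}
In particular, $\mathtt T_*(\lambda)\sim\theta_dT_H(\lambda)$ as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
We fix $a\in[0,1)$ and $\delta\in(0,1)$, keep the notation of Section \ref{s2}, and put $\sigma_\pm=\sigma\pm L/\Lambda$. By (H1),
\begin{equation}\label{sum}
\sum_{k\in\mathbb Z^*}|\mu_k|e^{-\langle\mu_k\rangle^\beta}\lesssim\Lambda^{d+1}.
\end{equation}
We begin with the observability estimate.

\begin{lemma}\label{lower}
As $\Lambda\to\infty$,
\[
\Psi_*\big((1+\delta)\Theta(a)T_H(\Lambda),(1-\delta)\Lambda\big)\ge e^{-n\mathcal I(a)-o(n)}.
\]
\end{lemma}

\begin{proof}
Let $\|z\|_X=1$ and $\lambda_{|A|}(z)\le(1-\delta)\Lambda$. By Markov's inequality, the $O(n)$ modes with $|\mu_k|\le(1-\delta/2)\Lambda$ satisfy $\sum|z_k|^2\ge\delta/2$. Choose one of them with $|z_k|^2\gtrsim1/n$, put $\xi=\mu_k$, and define
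\[
B(w)=\frac{G(w)\,m_\xi(w)}{G'(\xi)(w-\xi)}.
\]
Then $B(\xi)=1$, and $B$ vanishes at every other $\mu_j\in[-\Lambda,\Lambda]$ by Lemma \ref{zeros}(a). By \eqref{U}, \eqref{G3} and \eqref{m1}, $B$ is entire of exponential type at most $\sigma_+$. By \eqref{G2}, \eqref{G3} and \eqref{m2},
\begin{equation}\label{B}
|B(x)|\le\exp\big(U(x)-U(\xi)+o(n)-\langle x\rangle^\beta\big),\qquad x\in\mathbb R.
\end{equation}
The Paley--Wiener theorem therefore gives $B(x)=\int_{-\sigma_+}^{\sigma_+}g(t)e^{ixt}\dd t$ with $\|g\|_{L^2}\le e^{nM+o(n)}$. Integrating \eqref{series} against $g$, we obtain
\[
\int_{-\sigma_+}^{\sigma_+}g(t)y(t)\dd t=\gamma_kz_k+\sum_{|\mu_j|>\Lambda}\gamma_jz_jB(\mu_j).
\]
In the last sum $U(\mu_j)=0$ and $|\gamma_jz_j|\lesssim|\mu_j|$. On the other hand, $U(\xi)\ge\rho n$ with $\rho=v(1-\delta/2)>0$. By \eqref{B} and \eqref{sum}, the sum has modulus at most $e^{-\rho n+o(n)}$. Since $|\gamma_kz_k|\ge e^{-o(n)}$ by Lemma \ref{zeros}(d), we conclude that
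\[
e^{nM+o(n)}\|y\|_{L^2(-\sigma_+,\sigma_+)}\ge e^{-o(n)}.
\]
This proves the lemma, because $2M=\mathcal I(a)$ and $\sigma_+\le(1+\delta)\sigma$ for large $\Lambda$.
\end{proof}

The residues of $1/G$ give the opposite inequality.

\begin{lemma}\label{upper}
For large $\Lambda$ there is a nonzero $z\in\bigcap_jD(A^j)$ such that $\lambda_{|A|}(z)\le(1+\delta)\Lambda$ and
\[
\int_0^{T}|y|^2\dd t\le e^{-n\mathcal I(a)+o(n)}\|z\|_X^2,\qquad T=(1-\delta)\Theta(a)T_H(\Lambda).
\]
If $a=0$, then $y=0$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $\xi$ be the largest eigenfrequency not exceeding $\Lambda$. By (H1), $\xi=\Lambda-O(1)$, so $U(\xi)\lesssim\Lambda^{d-1}$. For $\zeta\in Z^\pm$, set $e_\zeta=m_\xi(\zeta)/G'(\zeta)$. This family is summable by \eqref{G2}, \eqref{m2} and Lemma \ref{zeros}(b).

Fix $\Lambda$ and $|t|\le\sigma_-$, and integrate $m_\xi(w)e^{iwt}/G(w)$ over the boundary of the square with vertices $\pm x_j\pm ix_j$. By \eqref{U}, \eqref{G1} and \eqref{m1}, the integrand is bounded there by $\exp(K_\Lambda|w|^{3/4}-c_\Lambda|w|^\beta)$, with positive constants depending on $\Lambda$. Since $\beta>3/4$, the integral tends to $0$ as $j\to\infty$. The residue theorem yields
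\begin{equation}\label{res}
\sum_{\zeta\in Z^\pm}e_\zeta e^{i\zeta t}=0,\qquad|t|\le\sigma_-.
\end{equation}

Define $z_k=e_{\mu_k}/\gamma_k$ if $\mu_k\in Z^\pm$, and $z_k=0$ otherwise. From \eqref{G2}, Lemma \ref{zeros}(d), \eqref{m2} and $U\ge0$, we get
\[
|z_k|\le\exp(-cL\langle\mu_k\rangle^\beta)\qquad\text{if }|\mu_k|\ge(1+\delta/2)\Lambda.
\]
Hence $z\in\bigcap_jD(A^j)$. By \eqref{sum}, these modes contribute at most $e^{-cL}$ to $\sum|\mu_k||z_k|^2$. The mode $\xi$ alone gives $\|z\|_X\ge\exp(-K\Lambda^{d-1/4})$, by \eqref{G2} and $|\gamma_k|\lesssim|\mu_k|$. As $\Lambda^{d-1/4}=o(L)$, it follows that
\[
\lambda_{|A|}(z)\le(1+\delta/2)\Lambda+o(1).
\]

By \eqref{res}, for $|t|\le\sigma_-$ we have $y(t)=-\sum e_\zeta e^{i\zeta t}$, where $\zeta$ runs over the points of $Z^\pm$ which are not eigenvalues of $A$. If $a=0$, there is no such point. In general there are $O(n)$ of them, and they lie in $[-a\Lambda,a\Lambda]$, where $U=nM$. Thus $|y(t)|\le e^{-nM+o(n)}$ by \eqref{G2}. Since $T\le2\sigma_-$ for large $\Lambda$, a time translation ends the proof.
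\end{proof}

We return to the theorem. Let $Q(\lambda)$ be the quotient in (ii), and let $a'\in[0,1)$.

If $\Theta(a')<\theta$, apply Lemma \ref{lower} with the parameter $a'$ and $\Lambda=\lambda/(1-\delta)$. For small $\delta$, the time in that lemma is at most $\theta T_H(\lambda)$. Letting $\delta\to0$, we get $\limsup Q\le\mathcal I(a')$.

If $\Theta(a')>\theta$, apply Lemma \ref{upper} with $\Lambda=\lambda/(1+\delta)$. For small $\delta$, the time in that lemma is at least $\theta T_H(\lambda)$, and we get $\liminf Q\ge\mathcal I(a')$. When $\theta<\theta_d$, the choice $a'=0$ gives (i).

Assertion (ii) follows by letting $a'$ tend to $\Theta^{-1}(\theta)$ from both sides. For (iii), we let $a'\to1$ and note that the state $\psi_1$ gives $\Psi_*(T,\lambda)\le T|\gamma_1|^2$, whence $\liminf Q\ge0$.
\end{proof}

\begin{corollary}\label{cor}
Assume {\rm(H1)}, and assume either {\rm(H2)--(H4)} or, for some $c,q>0$, the resolvent inequality
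\begin{equation}\label{hautus}
c(1+|\lambda|)^{-q}\|z\|_X^2\le\|(A-\lambda I)z\|_X^2+|Cz|^2,\qquad\forall\lambda\in\mathbb R,\ \forall z\in D(A).
\end{equation}
Then the conclusions of Theorem \ref{main} hold. For every $\theta>\theta_d$, inequality \eqref{weak} holds with a pair such that $\mathtt T(\lambda)=\theta T_H(\lambda)$ for large $\lambda$. For $\theta<\theta_d$ there is no such pair.
\end{corollary}

\begin{proof}
Take $\lambda=\lambda_k$ in \eqref{hautus}, first with $z=\psi_k$, then with a nonzero $z\in\operatorname{span}(\psi_k,\psi_{k+1})\cap\ker C$. This shows that $|\gamma_k|$ and $\lambda_{k+1}-\lambda_k$ are $\gtrsim\lambda_k^{-q/2}$. By (H1), $J_l$ contains $\gtrsim l^{2d-1}$ eigenfrequencies, so (H2)--(H4) hold.

For $\theta>\theta_d$, take $\mathtt T(\lambda)=\theta T_H(\max(\lambda,\lambda_0))$ and $\Psi(\lambda)=\exp(-K\max(\lambda,\lambda_0)^d)$, with $K$ and $\lambda_0$ large. The last assertion follows from Theorem \ref{main}(i).
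\end{proof}

\begin{remark}\label{compare}
The optimal time does not depend on the exponent $q$ in \eqref{hautus}. By contrast, \cite[Theorem 2.2]{CT} gives a time $\gtrsim1/\varepsilon(c\lambda)$, where $\varepsilon$ is the non-increasing threshold on the spectral variance in the definition of spectral coercivity. Below $\lambda$ there is a gap of size $O(\lambda^{1-d})$. The two-mode state used above then forces $\varepsilon(\lambda)\lesssim\lambda^{2-2d}$. That time is therefore at least of order $\mathtt T_*(\lambda)^2$.
\end{remark}

\begin{remark}\label{elliptic}
Let $d=2$ and $0<a<1$. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of the first and second kind, with modulus $\sqrt{1-a^2}$. Then
\[
\Theta(a)=\frac2\pi\mathbf E,\qquad\mathcal I(a)=4(\mathbf E^2-a^2\mathbf K^2).
\]
Indeed, $t=r_a(\varphi)$ gives $|\mathrm d\varphi|=2t\dd t/R_a(t)$. So the integrals $\int_a^1t^jR_a(t)^{-1}\dd t$, for $j=0,1,2,3$, equal $\mathbf K$, $\frac\pi2$, $\mathbf E$, $\frac\pi4(1+a^2)$. Symmetrizing in $(x,t)$, we find
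\[
\mathcal I(a)=8\iint_{(a,1)^2}\frac{tR_a(x)\dd t\dd x}{(t+x)R_a(t)}
=4\iint_{(a,1)^2}\frac{x^2t^2-a^2+xt(1+a^2-x^2-t^2)}{R_a(x)R_a(t)}\dd t\dd x,
\]
and the last term of the numerator contributes zero. As $\theta$ decreases to $2/\pi$, the rate tends to the finite value $4$, although the constant vanishes below that threshold.
\end{remark}

\section{Pointwise observability of the wave equation}\label{s4}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a box or a smooth bounded connected open set. Let $V\in C^\infty(\overline\Omega)$ with $V\ge0$, and let $x_0\in\Omega$. We consider
\[
\ddot u-\Delta u+Vu=0\ \text{ in }\Omega\times\mathbb R,\qquad u=0\ \text{ on }\partial\Omega\times\mathbb R,\qquad y(t)=u(x_0,t).
\]
Here $D(A_0)=H^2(\Omega)\cap H^1_0(\Omega)$ embeds in $C(\overline\Omega)$, so $C_0u=u(x_0)$ is bounded, and $b_k=\phi_k(x_0)$. We take the $\phi_k$ real. Assumption (H1) holds by a lattice point count for boxes, and by \cite[\S17.5]{Ho} for smooth domains. The constant is $\kappa=|\Omega|/(4\pi)$ if $d=2$ and $\kappa=|\Omega|/(6\pi^2)$ if $d=3$.

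Whenever (H2)--(H4) hold, Theorem \ref{main} gives
\begin{equation}\label{time}
\mathtt T_*(\lambda)\sim\frac2\pi|\Omega|\lambda\quad(d=2),\qquad\mathtt T_*(\lambda)\sim\frac1{2\pi}|\Omega|\lambda^2\quad(d=3).
\end{equation}
For $d=2$ and $0<a<1$, it also gives, with the notation of Remark \ref{elliptic},
\begin{equation}\label{cost}
\log\Psi_*\Big(\frac{2\mathbf E}\pi|\Omega|\lambda,\lambda\Big)\sim-\frac{\mathbf E^2-a^2\mathbf K^2}\pi\,|\Omega|\lambda^2 .
\end{equation}
We verify these assumptions in two settings.

\medskip
\noindent\textbf{Assumption I.} We have $\Omega=\prod_{i=1}^d(0,\pi\ell_i)$ and $V=0$. There are $c,q>0$ such that
\[
\Big|\sum_{i=1}^dj_i\ell_i^{-2}\Big|\ge c|j|^{-q}\quad(j\in\mathbb Z^d\setminus\{0\}),\qquad
\Big|\sin\frac{kx_{0,i}}{\ell_i}\Big|\ge ck^{-q}\quad(k\ge1,\ 1\le i\le d).
\]
This is true for almost every $(\ell,x_0)$. An explicit example is $d=2$, $\ell=(1,2^{1/4})$, $x_0=\pi\ell/\sqrt2$.

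\begin{theorem}
Under Assumption I, the conclusions of Theorem \ref{main} hold, including \eqref{time} and \eqref{cost}.
\end{theorem}

\begin{proof}
The eigenvalues are $\sum_ik_i^2\ell_i^{-2}$, and the normalized eigenfunctions are a fixed multiple of $\prod_i\sin(k_ix_i/\ell_i)$. So the gaps and the numbers $|b_k|$ are bounded below by a constant times a negative power of $\lambda_k$. As in Corollary \ref{cor}, this gives (H2)--(H4).
\end{proof}

\noindent\textbf{Assumption II.} The domain $\Omega$ is smooth, bounded and connected, and $V$ is the following random potential. Place $\overline\Omega$ inside an open cube of side $2\pi\ell$, regarded as a flat torus. Let $(W_j)_{j\ge1}$ list the functions $1+\cos(\eta\cdot x)$ and $1+\sin(\eta\cdot x)$ for $\eta\in\ell^{-1}\mathbb Z^d$, and call $\eta_j$ the frequency of $W_j$. Given $V_0\in C^\infty(\overline\Omega)$ with $V_0\ge0$, and any $\varepsilon>0$, we set
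\[
V=V_0+\sum_js_jW_j,
\]
where the $s_j$ are independent and uniform on $[0,\varepsilon_j]$, with $\varepsilon_j=\varepsilon\exp(-|\eta_j|^{1/4})$. The perturbation is $O(\varepsilon)$ in every $C^k$ norm.

\begin{theorem}\label{generic}
Under Assumption II, almost surely, the conclusions of Theorem \ref{main} hold for almost every $x_0\in\Omega$, including \eqref{time} and \eqref{cost}.
\end{theorem}

\begin{proof}
It suffices to prove the next two lemmas. The first is a quantitative form of generic simplicity \cite{Uh}. Level spacing estimates for other random Schr\"odinger operators can be found in \cite{DE}.

\begin{lemma}
Assumption {\rm(H2)} holds almost surely.
\end{lemma}

\begin{proof}
Write $E_k=\lambda_k^2$. Since $V$ is uniformly bounded, $\lambda_k\asymp k^{1/d}$ uniformly in $(s_j)$. Extend $f=(\phi_k+i\phi_{k+1})^2$ by zero to the torus. Then
\[
\int f=0,\qquad\|f\|_{L^1}=2,\qquad\|\nabla f\|_{L^1}\lesssim k^{1/d}.
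\]
Take a Schwartz function $\chi$ of integral one whose Fourier transform is supported in the unit ball. Convolution with $\tau^d\chi(\tau\cdot)$ changes $f$ by $O(\tau^{-1}k^{1/d})$ in $L^1$. This is at most $1$ for $\tau=\tau_k:=Kk^{1/d}$ with $K$ large. Hence one of the $O(k)$ Fourier coefficients of $f$ with $|\eta|\le\tau_k$ has modulus $\gtrsim1/k$. In other words,
\begin{equation}\label{split}
\sum_{|\eta_j|\le\tau_k}P_j\gtrsim k^{-2},\qquad
P_j=\Big(\int W_j(\phi_{k+1}^2-\phi_k^2)\Big)^2+4\Big(\int W_j\phi_k\phi_{k+1}\Big)^2.
\end{equation}

If $E_k=E_{k+1}$, then \eqref{split} shows that the compression of some $W_j$ to this eigenspace is not scalar. By analytic perturbation theory \cite{Ka} in the variable $s_j$, two eigenvalue branches then cross with different slopes. When the other variables are fixed, this happens for countably many values of $s_j$. By Fubini's theorem, the spectrum is almost surely simple.

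Now fix $j$, let only $s_j$ vary, and denote its derivatives by primes. The sum $S_k=E_1+\dots+E_k$ is concave by the variational principle, and $0\le S_k'\le2k$. Hence the gap $g=E_{k+1}-E_k=S_{k+1}-2S_k+S_{k-1}$ satisfies $|g'|\le2$, and $g'$ has total variation at most $8k$. Where the spectrum is simple, the first and second order perturbation formulas give
\[
g'=\int W_j(\phi_{k+1}^2-\phi_k^2),\qquad
-S_k''=2\sum_{i\le k<l}\frac{(\int W_j\phi_i\phi_l)^2}{E_l-E_i}\ge\frac2g\Big(\int W_j\phi_k\phi_{k+1}\Big)^2.
\]
Therefore, for $\delta>0$ and almost every choice of the other variables,
\[
\int_0^{\varepsilon_j}\mathbf 1_{g<\delta}P_j\dd s_j\le\int_0^{\varepsilon_j}\big(\min(g,\delta)\big)'g'\dd s_j+2\delta\int_0^{\varepsilon_j}(-S_k'')\dd s_j\lesssim\delta k,
\]
where the first term was integrated by parts. Divide by $\varepsilon_j$, average over the other variables, and sum over $|\eta_j|\le\tau_k$. By \eqref{split},
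\[
\mathbb P(E_{k+1}-E_k<\delta)\lesssim\delta k^4\exp(\tau_k^{1/4}).
\]
We take $\delta=k^{-6}\exp(-\tau_k^{1/4})$. The Borel--Cantelli lemma and the simplicity of the spectrum give (H2).
\end{proof}

\begin{lemma}
For every $V\in C^\infty(\overline\Omega)$ with $V\ge0$, assumptions {\rm(H3)} and {\rm(H4)} hold for almost every $x_0\in\Omega$.
\end{lemma}

\begin{proof}
It is enough to treat $x_0$ in a closed cube $D$ whose dilate $20(d+1)D$ lies in $\Omega$.

\emph{Proof of} (H3). Let $\varrho>0$ solve $(-\Delta+V)\varrho=0$ with $\varrho=1$ on $\partial\Omega$. Then $\phi_k/\varrho$ is a Dirichlet eigenfunction of $-\varrho^{-2}\operatorname{div}(\varrho^2\nabla\cdot)$. The spectral inequality for this operator \cite{LR,BM} gives $\|\phi_k\|_{L^2(D)}\ge e^{-K\lambda_k}$.

The function $h(x,t)=e^{\lambda_kt}\phi_k(x)/\varrho(x)$ solves $\operatorname{div}_{x,t}(\varrho^2\nabla_{x,t}h)=0$. Let $\widehat D=D\times[-t_0,t_0]$ be a cube. The Remez inequality of Logunov and Malinnikova \cite[(4) and Remark 4.3]{LM} states that, for $E\subset\widehat D$ of positive measure,
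\[
\sup_{\widehat D}|h|\le K\Big(\frac{K|\widehat D|}{|E|}\Big)^{K\mathcal N}\sup_E|h|,\qquad
\mathcal N=1+\log\frac{\sup_{2\widehat D}|h|}{\sup_{\widehat D}|h|}.
\]
Here $\mathcal N\lesssim\lambda_k$, since $\|\phi_k\|_{L^\infty}\lesssim\lambda_k^2$. We apply this to products of sublevel sets of $|\phi_k|$ with $[-t_0,t_0]$. It follows that the zero set of $\phi_k$ in $D$ is null, and that
\[
\big|\{x\in D:|\phi_k(x)|\le\exp(-\lambda_k^{1+\epsilon})\}\big|\le K\exp(-\lambda_k^\epsilon/K).
\]
These measures are summable in $k$. The Borel--Cantelli lemma, applied for each rational $\epsilon>0$, gives (H3).

\emph{Proof of} (H4). Let $N_l\asymp l^{2d-1}$ be the number of eigenfrequencies in $J_l$. The local Weyl law \cite[\S17.5]{Ho} reads $\sum_{\lambda_k\le\lambda}\phi_k(x)^2=\kappa|\Omega|^{-1}\lambda^d+O(\lambda^{d-1})$, uniformly on $D$. Hence $\sum_{\lambda_k\in J_l}\phi_k(x)^2\gtrsim N_l$ on $D$ for large $l$.

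Let $q=2(d+1)/(d-1)$. Sogge's estimate \cite{So} on the torus, in its usual quasimode form, is
\[
\|f\|_{L^q}\lesssim\lambda^{1/q}\big(\|f\|_{L^2}+\lambda^{-1}\|(\Delta+\lambda^2)f\|_{L^2}\big),\qquad\lambda\ge1.
\]
Applied to $\phi_k$ times an interior cut-off, it gives $\int_D|\phi_k|^q\lesssim\lambda_k$. By Markov's inequality and the Borel--Cantelli lemma, almost every $x_0\in D$ satisfies $\sum_{\lambda_k\in J_l}|b_k|^q\le l^{7/2}N_l$ for all large $l$.

Let $\mathcal G_l$ be the set of $k$ with $\lambda_k\in J_l$ and $|b_k|\ge\lambda_k^{-1}$. The other indices contribute $o(N_l)$ to $\sum_{\lambda_k\in J_l}b_k^2$. H\"older's inequality then gives
\[
N_l\lesssim\sum_{k\in\mathcal G_l}b_k^2\le(\#\mathcal G_l)^{1-2/q}\big(l^{7/2}N_l\big)^{2/q}.
\]
Since $2/(q-2)=(d-1)/2$, we obtain $\#\mathcal G_l\gtrsim N_l\,l^{-7(d-1)/4}\asymp l^{1+(d-1)/4}$. So (H4) holds with $p=1$ and $\alpha=1/5$.
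\end{proof}

Theorem \ref{generic} now follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
We have not treated the critical value $\theta=\theta_d$, the finer behavior of $\Psi_*$ when $\theta\ge1$, or the case of several sensors.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{potential}}
The function $f=\pi d\,r_a^{d-1}$ is even, $2\pi$-periodic and Lipschitz. Its Schwarz integral $h$ is therefore holomorphic in the unit disc and continuous on its closure. It satisfies
\[
\Re h(e^{i\varphi})=f(\varphi),\qquad h(0)=\pi d\,\Theta(a),\qquad h(\bar q)=\overline{h(q)}.
\]
Let $0<\vartheta<\pi$ and $x=r_a(\vartheta)$. We have $x^2=\frac{1+a^2}2+\frac{1-a^2}2\cos\vartheta$ and $R_a(x)=\frac{1-a^2}2\sin\vartheta$. The formula for the conjugate of an even function thus gives
\begin{equation}\label{conj}
\Im h(e^{i\vartheta})=\frac{\sin\vartheta}\pi\int_0^\pi\frac{f(\varphi)-f(\vartheta)}{\cos\varphi-\cos\vartheta}\dd\varphi=\Phi_a(x).
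\end{equation}

For $\Im w>0$, let $q(w)$ be the solution in the unit disc of $w^2=\frac{1+a^2}2+\frac{1-a^2}4(q+q^{-1})$. With principal square roots,
\[
q(w)=\frac{2w^2-1-a^2-2\sqrt{w-1}\sqrt{w+1}\sqrt{w-a}\sqrt{w+a}}{1-a^2}.
\]
This function is holomorphic and extends continuously to $\mathbb R$. It satisfies $q(-\bar w)=\overline{q(w)}$, and $q(w)=O(|w|^{-2})$ at infinity. It is real on $[0,a]\cup[1,\infty)$, and $q(r_a(\vartheta))=e^{-i\vartheta}$. Define
\[
\tilde v(w)=\Im\int_1^wh(q(w'))\dd w'\quad(\Im w\ge0),\qquad\tilde v(\bar w)=\tilde v(w),\qquad\nu(t)=\frac1\pi\Re h(q(t)).
\]
In the upper half-plane, $\nabla\tilde v=(\Im h\circ q,\Re h\circ q)$. Hence $\tilde v$ is even and Lipschitz, and $\tilde v(w)=h(0)|\Im w|+O(1)$. It vanishes on $[1,\infty)$. By \eqref{conj}, its derivative on $(a,1)$ is $-\Phi_a<0$, and so it equals $M$ on $[0,a]$. The maximum principle gives $da^{d-1}\le\nu\le d$, and $\nu(t)=d\,t^{d-1}$ on $[a,1]$ by construction.

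It remains to show that $\tilde v=v$. Both functions have as Laplacian the measure $2\pi\nu(|t|)\dd t$ on the real axis, and both are $O(1+|w|)$. Their difference is thus affine. It is even and vanishes at $0$, so it is zero. \qed

\subsection{Proof of Lemma \ref{zeros}}
Note that $0\le F'\le d\kappa\Lambda^{d-1}$. We first put into $Z$ all the $\lambda_k\le\Lambda$.

By Lemma \ref{potential}, $F_0(t)=F(t)-\kappa t^d$ is non-decreasing on $[0,a\Lambda]$ and constant on $[a\Lambda,\Lambda]$. For each integer $j$ with $1\le j\le a\Lambda-1$, we add $\lfloor F_0(j+1)\rfloor-\lfloor F_0(j)\rfloor$ points of $(j,j+1)$. Only $O(\Lambda^d)$ points are involved. So we can choose them one at a time, at distance at least $\Lambda^{-d-1}$ from each other and from the eigenfrequencies. By (H1), the difference in (b) is $O(\Lambda^{d-1})$ for $t\le\Lambda$.

Again by (H1), $J_l$ contains at least $d\kappa l^{2d-2}(1-K/l)|J_l|$ eigenfrequencies. If $l\ge\sqrt\Lambda+K_0$, then $\Lambda^{d-1}\le l^{2d-2}(1-K_0/l)$. For $K_0$ large, the number of eigenfrequencies in $J_l$ therefore exceeds $d\kappa\Lambda^{d-1}|J_l|+1$. For each such $l$, we add
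\[
\lfloor F((l+1)^2)\rfloor-\lfloor F(l^2)\rfloor
\]
of them to $Z$. This number is $O(\Lambda^{d-1}l)$, hence at most $l^{1+\alpha}$ when $l\ge\Lambda^{d/\alpha}$. In that range we use (H4) and choose only eigenfrequencies with $|b_k|\ge\lambda_k^{-p}$.

Property (a) is clear, and (c) follows from (H2) and the choice of the added points. Between $\Lambda$ and the first interval used, $F$ increases by $O(\Lambda^{d-1/2})$. On $J_l$ it increases by $O(\Lambda^{d-1}l)$, and the counts telescope. This proves (b).

Finally, let $P=1+2d/\alpha$ and $\beta=1-1/(4P)$. If $\lambda_k\le\Lambda^P$, then (H3) with $\epsilon=1-\beta$ gives
\[
-\log|\gamma_k|\le K\lambda_k^{2-\beta}\le K\Lambda^{1/2}\lambda_k^\beta\le K\Lambda^{3/2}\langle\lambda_k\rangle^\beta.
\]
If $\lambda_k\in Z$ and $\lambda_k>\Lambda^P$, then $|b_k|\ge\lambda_k^{-p}$, so $-\log|\gamma_k|\le K\lambda_k^\beta$ and the same bound holds. Since $3/2\le d-1/4$, this proves (d). \qed

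\subsection{Proof of Theorem \ref{G}}
Let $\mathcal D(t)=\#(Z\cap[0,t])-F(t)$. By Lemma \ref{zeros}(b), the product defining $G$ converges. For $|\Im w|\ge1$, an integration by parts gives
\[
\log|G(w)|-U(w)=-\int_0^\infty\mathcal D(t)\,\Re\Big(\frac1{t-w}+\frac1{t+w}-\frac2t\Big)\dd t.
\]
For $t<\min(1,\lambda_1)$ we have $|\mathcal D(t)|\lesssim\Lambda^{d-1}t$, and elsewhere we use (b). The range $t\le2|w|$ then contributes $O(\Lambda^{d-1}(\Lambda+|w|)^{1/2}\log(2+|w|))$. For $t\ge2|w|$ the kernel is $O(|w|^2t^{-3})$, and the contribution is $O(\Lambda^{d-1}(\Lambda+|w|)^{1/2})$. This proves \eqref{G1} for $|\Im w|\ge1$.

Since the zeros are real, $|G(w)|$ and $|G(w)/(w-\zeta)|$ increase with $|\Im w|$ when $\Re w$ is fixed. Also $|w-\zeta|\ge1$ when $|\Im w|\ge1$. Together with the Lipschitz bound on $U$, this gives \eqref{G3}.

For real $x\notin Z^\pm$, we have
\begin{equation}\label{down}
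\log\frac{|G(x+i)|}{|G(x)|}=\frac12\sum_{\zeta'\in Z^\pm}\log\Big(1+\frac1{|x-\zeta'|^2}\Big).
\end{equation}
Letting $x\to\zeta\in Z^\pm$, we obtain the same identity at $x=\zeta$, with $G'(\zeta)$ in the denominator and the term $\zeta'=\zeta$ omitted.

By (b), a unit interval containing $t$ has $O(\Lambda^{d-1}(\Lambda+|t|)^{1/2})$ points of $Z^\pm$. Hence the terms with $|x-\zeta'|\ge1$ add up to $O(\Lambda^{d-1}(\Lambda+|x|)^{1/2})$, and the number of remaining terms obeys the same bound. When $x=\zeta$, each remaining term is $O((\Lambda+|x|)^{1/4})$ by (c). The sum is then $O(\mathcal E(x))$, which proves \eqref{G2}.

The same count provides $x_j\in[j,j+1]$ at distance $\gtrsim\Lambda^{1-d}(\Lambda+j)^{-1/2}$ from $Z^\pm$. At $x=\pm x_j$, the sum in \eqref{down} is again $O(\mathcal E(x))$. By the monotonicity in $|\Im w|$, \eqref{G1} holds on the lines $\Re w=\pm x_j$. \qed

\subsection{Proof of Lemma \ref{mult}}
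We use the classical product
\[
m(w)=\prod_{j\ge1}\frac{\sin(\epsilon_jw)}{\epsilon_jw},
\]
where $\epsilon_j$ is proportional to $j^{-1/\beta}$ and $\sum\epsilon_j=1$. We have $|\sin w/w|\le e^{|\Im w|}\min(1,1/|w|)$, and at least $c|w|^\beta-1$ indices satisfy $\epsilon_j|w|\ge e$. Hence
\[
\log|m(w)|\le1+|\Im w|-c|w|^\beta.
\]
Also $m(0)=1$, and $|m|<1$ on $\mathbb R\setminus\{0\}$. So for each $\delta>0$ there is $c_\delta>0$ such that $|m(x)|\le\exp(-2c_\delta(2+|x|)^\beta)$ for real $|x|\ge\delta$.

Set $m_\xi(w)=m((w-\xi)/\Lambda)^L$. Then \eqref{m1} holds. The first bound in \eqref{m2} follows from $2+|x-\xi|/\Lambda\ge\langle x\rangle$ and $\Lambda^{d-1/4}=o(L)$. The second follows from the first when $|x-\xi|\ge\Lambda$, and from $|m_\xi|\le1$ and $\langle x\rangle\le3$ otherwise. \qed

\begin{thebibliography}{99}

\bibitem{AT} K. Ammari and F. Triki, On weak observability for evolution systems with skew-adjoint generators, \emph{SIAM J. Math. Anal.} 52 (2020).

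\bibitem{AI} S. A. Avdonin and S. A. Ivanov, \emph{Families of Exponentials}, Cambridge University Press, 1995.

\bibitem{BM} N. Burq and I. Moyano, Propagation of smallness and control for heat equations, \emph{J. Eur. Math. Soc.} 25 (2023).

\bibitem{CT} N. Charaf and F. Triki, Weak observability characterization for abstract wave equations, arXiv:2607.11202.

\bibitem{DZ} R. D\'ager and E. Zuazua, Spectral boundary controllability of networks of strings, \emph{C. R. Acad. Sci. Paris, Ser. I} 334 (2002).

\bibitem{DE} A. Dietlein and A. Elgart, Level spacing and Poisson statistics for continuum random Schr\"odinger operators, arXiv:1712.03925.

\bibitem{Gl} O. Glass, A complex-analytic approach to the problem of uniform controllability of a transport equation in the vanishing viscosity limit, \emph{J. Funct. Anal.} 258 (2010).

\bibitem{HJ} A. Haraux and S. Jaffard, Pointwise and spectral control of plate vibrations, \emph{Rev. Mat. Iberoamericana} 7 (1991).

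\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{Ka} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{Kh} A. Y. Khapalov, Interior point control and observation for the wave equation, \emph{Abstr. Appl. Anal.} 1 (1996).

\bibitem{Ko} P. Koosis, \emph{The Logarithmic Integral I, II}, Cambridge University Press, 1988, 1992.

\bibitem{Ku} A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method?, \emph{SIAM J. Matrix Anal. Appl.} 22 (2000).

\bibitem{LL} C. Laurent and M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, \emph{J. Eur. Math. Soc.} 21 (2019).

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995).

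\bibitem{LM} A. Logunov and E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, \emph{Proceedings of the ICM 2018}, arXiv:1711.10076.

\bibitem{Ra} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, \emph{Sb. Math.} 187 (1996).

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{So} C. D. Sogge, Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds, \emph{J. Funct. Anal.} 77 (1988).

\bibitem{Uh} K. Uhlenbeck, Generic properties of eigenfunctions, \emph{Amer. J. Math.} 98 (1976).

\end{thebibliography}

\end{document}
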